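# When Are Probabilistic Circuits for Mass Functions and CDFs Equivalent?

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic circuit (PC) can describe a distribution through its probability mass function (PMF), its density, or its cumulative distribution function (CDF). Broadrick et al. (2024a) convert between PMF and CDF circuits of size $s$ in time $O(ns)$ for $n$ binary variables, and hence $O(nks)$ for $k$-valued variables written with $k$ bits each. They ask what happens for shorter encodings, infinite domains and mixed distributions. We sharpen their theorem and address all three questions. For binary variables, $n+1$ copies of the given circuit suffice, which is within one of optimal for transformations that do not inspect the circuit. Decomposable circuits need only size $O(s+ns/\log s)$. For $k$-valued variables we replace the factor $nk$ by $n\log n$. We then classify all encodings for smooth, decomposable PCs with nonnegative weights: conversion is efficient if the codewords form a Sidon set, and is #P-hard in both directions otherwise. Thus $2\lceil\log_2k\rceil$ bits suffice, although base-two notation fails. Last, we extend the equivalence to arbitrary real-valued variables, without smoothness or decomposability.

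## 1 Introduction

The queries that a probabilistic model can answer efficiently may depend on which function of the distribution it stores. Probabilistic circuits usually store a PMF or density (Darwiche, 2003; Choi et al., 2020). For binary variables, Broadrick et al. (2024b) and Agarwal and Bläser (2024) showed that storing the probability generating function (PGF) is equivalent up to polynomial overhead. Broadrick et al. (2024a) observed that the PGF is also the multilinear polynomial of the CDF, and obtained $O(ns)$ transformations between PMF and CDF circuits. The same $O(ns)$ overhead appears in later work (Broadrick et al., 2025).

Beyond binary variables, their results cover finite domains under a unary encoding, and continuous variables for smooth, decomposable circuits. They leave open infinite discrete domains, mixed distributions, and compact encodings such as those of Cao et al. (2023) and Garg et al. (2024).

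Our starting point is an identity that homogenizes a multilinear polynomial from $n+1$ evaluations, with no division. For binary variables it gives a circuit of size $(n+1)s+O(n^2)$. We do not lower the order $ns$ for unrestricted circuits, and we prove that no transformation treating the circuit as a black box can do so. For decomposable circuits we save a factor of $\log s$.

Our main results concern finite domains. Under the unary encoding, the multiplicative overhead can be made independent of the domain size. For general encodings there are two dichotomies. Efficient black-box transformations exist exactly when the codewords are affinely independent, which takes $k-1$ bits. For the usual PCs (smooth, decomposable and nonnegative), the condition is that the codewords have distinct pairwise sums, which takes only $\Theta(\log k)$ bits. The closest earlier hardness results concern categorical PGFs, which are not multilinear (Broadrick et al., 2024b; Agarwal and Bläser, 2024). Our hard instances are ordinary PCs, with linear-time marginals.

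Returning to the identity, we then treat discrete, continuous and mixed distributions in a single theorem. Table 1 compares the bounds.

| Setting | Broadrick et al. (2024a) | This paper |
|---|---|---|
| Binary | $O(ns)$ | $(n+1)s+O(n^2)$ |
| Binary, decomposable | $O(ns)$ | $O(s+ns/\log s)$ |
| $k$ values, $k$ bits | $O(nks)$ | $O((s+nk)\,n\log n)$ |
| $k$ values, $2\lceil\log_2k\rceil$ bits, usual PCs | open | $O(ns+nk\log k)$ |
| $k\ge4$ values, base two | open | #P-hard |
| Infinite or mixed | open | $O(ns+n^2)$ |

*Table 1: Cost of converting a circuit of size $s$ in $n$ variables.*

## 2 Background on circuits

**Definition 1.** A *circuit* is a rooted directed acyclic graph whose internal nodes are products or real-weighted sums. Each leaf is a constant or an *input function* of one variable. The root computes a polynomial in the input functions, and therefore a function of the variables. The *size* is the number of edges.

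For a bit $x_i$, the input functions are the *literals* $x_i$ and $\bar x_i=1-x_i$, and we regard the circuit as computing a polynomial in $x$.

The *scope* of a node is the set of variables below it. A circuit is *decomposable* if the children of every product have disjoint scopes, and *smooth* if the children of every sum have equal scopes. We call a circuit over bits *standard* if it is smooth and decomposable, its weights are nonnegative, its leaves are literals, and it mentions every bit.

**Definition 2.** An *oblivious transformation* is a circuit, independent of the distribution, with additional oracle nodes that evaluate the given polynomial at the values of their children. Each oracle node stands for one *copy* of the given circuit.

## 3 Cumulative Distribution Functions

The CDF of real random variables $X_1,\dots,X_n$ is $F(x)=\mathbb P[X_i\le x_i\text{ for all }i]$. We write $f$ for the PMF or density. For binary variables, let $p$ and $c$ be the multilinear polynomials agreeing with $f$ and $F$ on $\{0,1\}^n$. Then

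$$
p(x)=\sum_{a\in\{0,1\}^n}f(a)\prod_i x_i^{a_i}(1-x_i)^{1-a_i},\qquad c(x)=\sum_{a\in\{0,1\}^n}f(a)\prod_i x_i^{a_i}. \tag{1}
$$

The second formula is Proposition 1 of Broadrick et al. (2024a). It holds because on Boolean inputs $\prod_ix_i^{a_i}$ is the indicator of $a\le x$.

## 4 Binary Variables

Call a polynomial $P(y_1,\dots,y_n)$ *block-affine* if each $y_i$ is a tuple of indeterminates in which $P$ has total degree at most one. Its homogenization

$$
\hat P(z,y)=z_1\cdots z_n\,P(y_1/z_1,\dots,y_n/z_n)
$$

is a polynomial that is linear in each block $(z_i,y_i)$. By (1),

$$
c(x)=\hat p(1+x,\,x),\qquad p(x)=\hat c(1-x,\,x). \tag{2}
$$

Earlier work removes the divisions by the method of Strassen (1973).[^1] We instead interpolate along a line on which the divisions become exact. Define the univariate polynomials

$$
W(z)=\prod_{l=1}^{n+1}\Big(1-\frac zl\Big),\qquad R(z)=\frac{1-W(z)}z,\qquad h_j(z)=R(z)-\frac1j\prod_{l\ne j}\Big(1-\frac zl\Big),
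$$

where $j$ and $l$ range over $1,\dots,n+1$. Note that $R$ is a polynomial because $W(0)=1$.

**Lemma 1.** *Every block-affine $P$ satisfies*

$$
\hat P(z,y)=\sum_{j=1}^{n+1}(-1)^{j-1}\binom{n+1}{j}\Big(\prod_{i=1}^n(z_i-j)\Big)\,P\big(h_j(z_1)y_1,\dots,h_j(z_n)y_n\big).
$$

*All the values $h_j(z_i)$ can be computed together with $O(n^2)$ edges.*

*Proof.* Let $Q(t)$ be the value of $\hat P$ on the blocks $\big(z_i-t,\ (1-tR(z_i))y_i\big)$. Each block is affine in $t$, so $Q$ has degree at most $n$. Its $(n+1)$st finite difference therefore vanishes, giving

$$
\hat P(z,y)=Q(0)=\sum_{j=1}^{n+1}(-1)^{j-1}\binom{n+1}jQ(j).
$$

Now $1-jR(z)=W(z)+(z-j)R(z)=(z-j)h_j(z)$. At $t=j$, the $i$th block is thus $(z_i-j)\cdot(1,\,h_j(z_i)y_i)$. Linearity in each block and $\hat P(1,y)=P(y)$ give the identity.

For each $i$, Horner's rule computes $R(z_i)$ with $O(n)$ edges. Prefix and suffix products give all the products over $l\ne j$ with $O(n)$ more. ∎

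**Theorem 1.** *Suppose a circuit of size $s\ge2$ computes one of $p$ and $c$.*

1. *An oblivious transformation with $n+1$ copies gives a circuit of size $(n+1)s+O(n^2)$ for the other.*
2. *In either direction, every oblivious transformation uses at least $n$ copies. It uses at least $n+1$ if it is also correct for unnormalized distributions.*
3. *If the circuit is decomposable, the other polynomial has a decomposable circuit of size $O(s+ns/\log s)$.*

Part 1 follows from (2) and Lemma 1, since preparing the inputs of each copy takes $O(n)$ further edges. The other parts are proved in Appendix A. Part 3 applies the tabulation method of Arlazarov et al. (1970) to the usual smoothing procedure (see Shih et al., 2019).

[^1]: The bound $O(ns)$ is stated by Broadrick et al. (2024a) and Agarwal and Bläser (2024, Remark 8.2) with a brief appeal to interpolation. Truncating the $n$ geometric series produces an intermediate polynomial of degree about $n^2$, so direct interpolation would need that many copies. Lemma 1 avoids this difficulty.

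## 5 Finite Discrete Variables

Let $n,k\ge2$ and let each $X_i$ take values in $K=\{0,\dots,k-1\}$. An *encoding* is an injection $\phi:K\to\{0,1\}^m$, and its values are *codewords*. Now $x_i=(x_{i1},\dots,x_{im})$ denotes the block of bits for $X_i$. Let $\chi_a$ be the product of $m$ literals that is the indicator of $\phi(a)$, and put $\chi_k=0$. For $H:K^n\to\mathbb R$, define

$$
H^\phi(x)=\sum_{a\in K^n}H(a)\prod_i\chi_{a_i}(x_i).
$$

This multilinear polynomial agrees with $H$ on encoded inputs and vanishes on all other Boolean inputs. We study $f^\phi$, $F^\phi$, and the PGF of the encoded bits,

$$
g^\phi(x)=\sum_{a\in K^n}f(a)\prod_ix_i^{\phi(a_i)},
$$

where $x_i^{\phi(a)}=\prod_jx_{ij}^{\phi_j(a)}$.

The Less-Than Encoding of Broadrick et al. (2024a) is $\phi(a)=1^a0^{k-a}$. For this encoding, $g^\phi$ also agrees with $F$ on encoded inputs. Their theorem, applied to the $nk$ bits, converts between $f^\phi$ and $g^\phi$ at cost $O(nks)$. The next result removes the factor $k$ and identifies the property of the encoding that matters.

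**Theorem 2.** *Let $\phi$ be an encoding.*

1. *Suppose the codewords are affinely independent over $\mathbb R$. A circuit of size $s$ for any of $f^\phi,F^\phi,g^\phi$ can be transformed into a circuit of size $O((s+nkm)\,n\log n)$ for any other. For the Less-Than Encoding the size is $O((s+nk)\,n\log n)$. There are also oblivious transformations with $n^2m+1$ copies and polynomially many other edges.*
2. *Otherwise there is $\gamma>1$, depending only on $\phi$, with the following property. Every oblivious transformation from $f^\phi$ to a polynomial agreeing with $F$ on encoded inputs uses at least $\gamma^n-1$ copies.*

Efficient oblivious transformations therefore require $m\ge k-1$. By using the structure of the circuit, we can work with exponentially fewer bits.

**Definition 3.** An encoding is *Sidon* if $\phi(a)+\phi(a')=\phi(b)+\phi(b')$ in $\mathbb Z^m$ implies $\{a,a'\}=\{b,b'\}$.

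**Theorem 3.** *Let $\phi$ be an encoding.*

1. *If $\phi$ is Sidon, a standard circuit of size $s$ for either of $f^\phi,F^\phi$ can be transformed in polynomial time into a smooth, decomposable circuit of size $O(ns+nkm)$ for the other. The resulting circuit for $F^\phi$ is standard. The one for $f^\phi$ may have negative weights.*
2. *If $\phi$ is fixed and not Sidon, then given a standard circuit with rational weights for either of $f^\phi,F^\phi$, evaluating the other at a rational point is #P-hard under Turing reductions. For $F^\phi$ this holds even at encoded inputs.*
3. *If $\phi$ is fixed and not Sidon, then for infinitely many $n$ there is a distribution for which $f^\phi$ has a standard circuit of size $O(n)$, while every standard circuit for $F^\phi$ has size $2^{\Omega(n)}$.*

Both theorems are proved in Appendix A. The idea behind Theorem 3 is that under a Sidon encoding, two independent parts of a circuit cannot both vary the bits of one variable. The value of each variable is then decided on a single edge, where it can be summed or differenced. Under any other encoding, a threshold can couple two independent parts of the circuit.

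**Corollary 1.** *For every $k$, the transformations of Theorem 3(1) are available with $m=2\lceil\log_2k\rceil$ bits. The hardness results of Theorem 3 apply to base-two notation for every $k\ge4$, and to every encoding with $3^m<k(k+1)/2$.*

*Proof.* We use the classical construction of binary Sidon sets (Lindström, 1969). Identify $K$ with a subset of the field of order $2^{\lceil\log_2k\rceil}$, and let $\phi(a)$ list the bits of $(a,a^3)$. Suppose $\phi(a)+\phi(a')=\phi(b)+\phi(b')$.

If $a=a'$, all entries of the sum are $0$ or $2$, so $b=b'=a$. Otherwise, reduction modulo two gives $\sigma=a+a'=b+b'\ne0$ and $a^3+a'^3=b^3+b'^3$. Since $a^3+a'^3=\sigma^3+\sigma aa'$, we get $aa'=bb'$. The two pairs are the roots of the same quadratic, so they coincide.

In base two, $\phi(0)+\phi(3)=\phi(1)+\phi(2)$. Finally, a Sidon encoding has $k(k+1)/2$ distinct pairwise sums in $\{0,1,2\}^m$. ∎

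The equivalence thus fails in general for the base-two integers of Cao et al. (2023) and the fixed-point numbers of Garg et al. (2024). It survives when the bits of only a few variables are interleaved, and the overhead is then polylogarithmic in $k$. Say that a node *splits* $X_i$ if its scope contains some but not all bits of $X_i$.

**Proposition 1.** *Let $k=2^m$ and let $\phi$ be base-two notation. Suppose one of $f^\phi,F^\phi$ has a smooth, decomposable circuit of size $s$ that mentions every bit, with real weights and two children per product. If each node splits at most $\omega$ variables, the other has such a circuit of size $O((m+1)^{3\omega/2}s)$.*

## 6 Continuous and Mixed Variables

Now let $X_1,\dots,X_n$ be arbitrary real random variables. Choose $\sigma$-finite Borel measures $\mu_i$ such that the law of $X_i$ is absolutely continuous with respect to $\mu_i$, and let $\mu$ be their product. Such measures always exist, since the marginal laws qualify. Counting measure on $\mathbb Z$, Lebesgue measure, and their sum give infinite discrete, continuous and mixed variables, respectively. Input functions are taken to be Borel functions on $\mathbb R$.

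Call a circuit *block-affine* if its polynomial is block-affine when the input functions are grouped by variable. This is a condition on the root alone. It covers decomposable circuits, multilinear polynomials in bits $x_i$, and the set-multilinear circuits of Agarwal and Bläser (2024).

**Theorem 4.** *If a block-affine circuit of size $s$ computes a density with respect to $\mu$, then a block-affine circuit of size $O(ns+n^2)$ computes $F$. Conversely, if a block-affine circuit of size $s$ computes $F$, then a density with respect to $\mu$ exists, and a block-affine circuit of size $O(ns+n^2)$ computes it almost everywhere.*

The new input functions are indefinite integrals, or Radon–Nikodym derivatives, of linear combinations of $1$ and the old input functions of the same variable. The construction is effective whenever one can find the combinations that admit these operations and carry the operations out. The proof is in Appendix A.

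## 7 Conclusion

The equivalence between mass and cumulative semantics holds for all real-valued variables in block-affine circuits, with overhead linear in $n$. Once variables are split into bits, it depends on the additive structure of the codewords. Affine independence is the exact condition for oblivious transformations, and the Sidon property is the exact condition for standard circuits. Two questions about unrestricted circuits remain: whether a non-oblivious transformation can achieve size $o(ns)$ for binary variables, and whether one can handle Sidon encodings that are affinely dependent.

## A Proofs

### Proof of Theorem 1

**Part 2.** By (2), $c(-1,\dots,-1)$ is $(-1)^n$ times the coefficient of $x_1\cdots x_n$ in $p$. Likewise, $p(1,\dots,1)$ is the coefficient of $x_1\cdots x_n$ in $c$. Evaluate the transformation at the relevant one of these two points, with the oracle given by the uniform distribution.

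Suppose there are at most $n$ oracle nodes. List the points at which they query, and pad the list to $a^{(1)},\dots,a^{(n)}$. The multilinear polynomial $q(x)=\prod_i(x_i-a^{(i)}_i)$ vanishes at all these points, and its coefficient of $x_1\cdots x_n$ is one.

Add $\varepsilon q$ to the oracle polynomial. For small $\varepsilon>0$, all masses remain positive. By induction in topological order, every node keeps its value. The correct output changes, which is a contradiction.

If there are at most $n-1$ oracle nodes, include in the padding the point $(\frac12,\dots,\frac12)$ when the oracle is $p$, or $(1,\dots,1)$ when it is $c$. The perturbation then also preserves the total mass, which equals $2^np(\frac12,\dots,\frac12)=c(1,\dots,1)$.

**Part 3.** Homogenize every node with respect to its own scope. The leaves $x_i$ and $\bar x_i$ become $y_i$ and $z_i-y_i$. Constants and products are unchanged. An edge from a sum $v$ to a child $v'$ receives the factor $\prod z_i$, taken over $\operatorname{scope}(v)\setminus\operatorname{scope}(v')$. The root receives the analogous factor for the variables it omits.

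Partition the variables into $\lceil n/b\rceil$ groups of size at most $b=\lfloor\log_2s\rfloor$. Within each group, compute all subset products of the $z_i$, using $O(2^b)=O(s)$ edges. Each required factor is a product of at most one such value per group. The total size is $O(s\lceil n/b\rceil)$.

Finally, substitute as in (2). Both $z_i$ and $y_i$ depend only on $x_i$, so the result is decomposable. ∎

### Proof of Theorem 2

For $H:K^n\to\mathbb R$, let $T_H(u)=\sum_{a\in K^n}H(a)\prod_iu_{i,a_i}$. Substituting $u_{i,a}=\chi_a(x_i)$ gives $H^\phi$, and substituting $u_{i,a}=x_i^{\phi(a)}$ in $T_f$ gives $g^\phi$. Exchanging the order of summation shows that

$$
T_F(u)=T_f\Big(\big(\textstyle\sum_{b\ge a}u_{i,b}\big)_{i,a}\Big),\qquad T_f(u)=T_F\big((u_{i,a}-u_{i,a+1})_{i,a}\big), \tag{3}
$$

where $u_{i,k}=0$.

**Part 1.** These substitutions cost $O(nkm)$ edges, so it suffices to obtain $T_H$ from $H^\phi$, and $T_f$ from $g^\phi$. We use Strassen's power series method. The saving comes from the fact that $T_H$ has degree $n$, however many bits there are.

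Work modulo $t^{n+1}$ with coefficients in $\mathbb R[u]$. With the fast Fourier transform and Newton iteration, each of the following takes $O(n\log n)$ edges and no division nodes (Brent, 1976): multiplication, inversion of a series whose constant term is a fixed nonzero real, the logarithm of a series with constant term one, and the exponential of a series with constant term zero.

Put $\tilde u_{i,a}=1+t(u_{i,a}-1)$ and $\lambda_{i,a}=\log\tilde u_{i,a}$. The vectors $(1,\phi(a))$ are linearly independent. Hence there are fixed linear combinations $\theta_{i0},\dots,\theta_{im}$ of the $\lambda_{i,a}$ with

$$
\theta_{i0}+\sum_{j=1}^m\phi_j(a)\theta_{ij}=\lambda_{i,a}\qquad\text{for all }a\in K.
$$

Set $z_{ij}=\exp\theta_{ij}$ and $z_i=(z_{i1},\dots,z_{im})$. Then $\tilde u_{i,a}=z_{i0}z_i^{\phi(a)}$, so

$$
T_f(\tilde u)=g^\phi(z)\prod_iz_{i0},\qquad T_H(\tilde u)=H^\phi\Big(\frac z{1+z}\Big)\prod_i\Big(z_{i0}\prod_{j=1}^m(1+z_{ij})\Big).
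$$

The quotient is entrywise, and each denominator has constant term two. Using the given circuit, either right side takes $O(s+nkm)$ series operations. Since $T_H(\tilde u)$ has degree at most $n$ in $t$, truncation loses nothing. The sum of its coefficients is its value at $t=1$, namely $T_H(u)$.

For the Less-Than Encoding, take $\theta_{i0}=\lambda_{i,0}$, $\theta_{ik}=0$, and $\theta_{ij}=\lambda_{i,j}-\lambda_{i,j-1}$ for $0<j<k$. Prefix and suffix products give all $\chi_a(x_i)$ and $x_i^{\phi(a)}$ with $O(k)$ edges per block. The term $nkm$ therefore becomes $nk$.

For the oblivious version, represent the series fed to the given circuit by polynomials of degree at most $n$ in $t$. The given polynomial has degree at most $nm$, so its value on them has degree at most $n^2m$ in $t$. Recover this value by interpolation from $n^2m+1$ copies.

**Part 2.** An affine dependence among the codewords can be taken to have integer coefficients. It gives lists $a_1,\dots,a_d$ and $b_1,\dots,b_d$ in $K$, possibly with repetitions but with no value in common, such that

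$$
\sum_l\phi(a_l)=\sum_l\phi(b_l).
$$

Injectivity forces $d\ge2$. Assume that the largest value occurring is one of the $b_l$, and let $\tau$ be that value minus one. Let $e\in\mathbb R^K$ be the indicator of $\{0,\dots,\tau\}$.

For $w\in\mathbb R^K$, let $M(w)$ be the $d\times d$ matrix with $w(a_l)$ in position $(l,l)$, with $-w(b_l)$ in position $(l,l+1)$ taken cyclically, and with zeros elsewhere. Then

$$
\det M(w)=\prod_lw(a_l)-\prod_lw(b_l).
$$

Thus $M(e)$ has rank $d$. In contrast, for every $\xi\in\mathbb R^m$ the vector $\chi(\xi)=(\chi_a(\xi))_{a\in K}$ gives a singular matrix, because the two products contain each literal equally often.

Evaluate a transformation with $r$ copies at $(\phi(\tau),\dots,\phi(\tau))$, with the oracle given by the uniform distribution. The correct output is $\langle f,e^{\otimes n}\rangle$. Each oracle answer has the form $\langle f,\chi(\xi_1)\otimes\dots\otimes\chi(\xi_n)\rangle$. Up to scale, so does the total mass, with all coordinates of all $\xi_i$ equal to $\frac12$.

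The tensor $e^{\otimes n}$ must lie in the span of these $r+1$ tensors. Otherwise a small perturbation of $f$ would preserve all the answers and the total mass, but change the correct output. Apply the linear map $M^{\otimes n}$ to this linear relation. Rank is subadditive, and multiplicative under Kronecker products, so $d^n\le(r+1)(d-1)^n$. Take $\gamma=d/(d-1)$. ∎

### Proof of Theorem 3

**Part 1.** Let the circuit compute $H^\phi$, where $H$ is $f$ or $F$. Remove edges of weight zero, nodes computing zero, and unreachable nodes. Make every product have two children.

We use the exchange argument familiar from monotone lower bounds (Jerrum and Snir, 1982; Bova et al., 2014). A *parse tree* at a node $v$ descends from $v$, keeping one child of each sum and both children of each product. Its leaves spell an assignment to $\operatorname{scope}(v)$. The polynomial at $v$ is the sum, over its parse trees, of a positive weight times the indicator of that assignment. As nothing cancels, every parse tree at the root spells a tuple of codewords. Every node $v$ occurs in such a tree, and the part below $v$ may be replaced by any other parse tree at $v$.

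Fix $i$. Let $I(v)$ be the set of patterns that parse trees at $v$ spell on the bits of $X_i$ inside $\operatorname{scope}(v)$. Let $O(v)$ be the set of patterns that root parse trees containing $v$ spell on the other bits of $X_i$. By exchange, every element of $I(v)\times O(v)$ is a codeword.

Call $v$ *$i$-free* if $|I(v)|\ge2$. An $i$-free node has $|O(v)|=1$. Indeed, distinct $\eta,\eta'\in I(v)$ and distinct $o,o'\in O(v)$ would give

$$
(\eta,o)+(\eta',o')=(\eta,o')+(\eta',o),
$$

contrary to the Sidon property.

Leaves are not $i$-free, and every parent of an $i$-free node is $i$-free. An $i$-free product has at least one $i$-free child. It cannot have two, since each would then have two outside patterns.

Suppose the root is $i$-free. In any root parse tree, the $i$-free nodes then form a path from the root. The path ends at a sum $v$ whose chosen child $v'$ is not $i$-free. Both $O(v)$ and $I(v')$ are singletons, and by smoothness they combine into one codeword $\phi(a)$, which depends only on the edge $(v,v')$. Give every such edge its mark $u_{i,a}$.

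If the root is not $i$-free, all parse trees give $X_i$ the same value $a$. In that case put the mark $u_{i,a}$ on a new edge above the root.

Do this for every $i$. Each root parse tree now carries exactly one mark for each variable, and that mark records the value spelled by the tree. Replace all literals by $1$, and multiply the value passed along each edge by its marks. The result has size $O(ns)$ and computes $T_H$. The marks are found in polynomial time, since it suffices to store at most two inside patterns and one outside pattern for each node and each $i$.

By induction, a node has marks of block $i$ below it exactly when it is $i$-free. The children of a product therefore involve disjoint sets of blocks. The children of a sum, with their edge marks, each involve the same set of blocks, and a mark never repeats a block of the child it multiplies. Substituting for each $u_{i,a}$ a smooth, decomposable circuit on all bits of $X_i$ thus gives a smooth, decomposable circuit. Constant subcircuits are absorbed into weights.

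By (3), the substitution $u_{i,a}=\sum_{b\ge a}\chi_b(x_i)$ turns $T_f$ into $F^\phi$, using only nonnegative weights. The substitution $u_{i,a}=\chi_a(x_i)-\chi_{a+1}(x_i)$ turns $T_F$ into $f^\phi$. Each costs $O(nkm)$ edges.

**Squares.** For the remaining parts, suppose $\phi$ is not Sidon. A violation of Definition 3 must involve four distinct values. Call four distinct values $(\rho_{\alpha\beta})_{\alpha,\beta\in\{0,1\}}$ a *square* if

$$
\phi(\rho_{00})+\phi(\rho_{11})=\phi(\rho_{01})+\phi(\rho_{10}).
$$

On coordinates where $\phi(\rho_{00})$ and $\phi(\rho_{01})$ agree, this equation shows that $\phi(\rho_{\alpha\beta})$ depends only on $\alpha$. On the other coordinates it depends only on $\beta$. Hence

$$
\chi_{\rho_{\alpha\beta}}=A_\alpha B_\beta, \tag{4}
$$

where $A_0,A_1$ are products of literals on the first set of coordinates and $B_0,B_1$ are products of literals on the second.

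**Part 2.** We first prove a claim that serves both directions.

*Claim.* Fix a square and $w\in\mathbb Q^K$ such that the $2\times2$ matrix $M=(w(\rho_{\alpha\beta}))$ is invertible. Given a standard circuit for $H^\phi$ with $H\ne0$, computing $\langle H,w^{\otimes n}\rangle$ is #P-hard.

We reduce from the permanent of an $N\times N$ zero-one matrix $\Lambda$, which is #P-hard (Valiant, 1979). We may assume that $\Lambda$ has no zero row. Put $n=N^2$ and view $\{0,1\}^n$ as a set of matrices. Let $G_1$ be the indicator of the matrices that are entrywise at most $\Lambda$ and have exactly one $1$ in each row. Let $G_2$ be the indicator of those with exactly one $1$ in each column. Both have standard circuits of polynomial size, as products over rows or columns, and $\langle G_1,G_2\rangle=\operatorname{per}\Lambda$.

Let $J$ be the $2\times2$ all-ones matrix. For all $t$ above a constant, $M^{-1}+tJ$ has positive entries. The function $G_{2,t}=(M^{-1}+tJ)^{\otimes n}G_2$ then has a standard circuit, obtained by applying this matrix at each leaf. Define

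$$
H_t(\rho_{\alpha_1\beta_1},\dots,\rho_{\alpha_n\beta_n})=G_1(\alpha)\,G_{2,t}(\beta),
$$

and let $H_t$ be zero elsewhere. By (4), we get a standard circuit for $H_t^\phi$ by substituting $A_0,A_1$ for the literals of $G_1$, substituting $B_0,B_1$ for those of $G_{2,t}$, and multiplying. Moreover,

$$
\langle H_t,w^{\otimes n}\rangle=\langle G_1,(I+tMJ)^{\otimes n}G_2\rangle.
$$

This is a polynomial in $t$ of degree at most $n$, and its value at zero is $\operatorname{per}\Lambda$. Interpolating from $n+1$ large integers $t$ proves the claim.

*From the PMF to the CDF.* Let $\tau$ be the largest value in a square minus one, and let $w$ be the indicator of $\{0,\dots,\tau\}$. Then $M$ has three ones and one zero, so it is invertible. The total $\sum_aH(a)$ is computable in polynomial time from a standard circuit, so we can normalize $H$ to a PMF $f$. Now $F(\tau,\dots,\tau)=\langle f,w^{\otimes n}\rangle$, and the claim applies.

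*From the CDF to the PMF.* By (3),

$$
f^\phi(\xi,\dots,\xi)=\langle F,w^{\otimes n}\rangle,\qquad w(a)=\chi_a(\xi)-\chi_{a+1}(\xi).
$$

We need a square and a rational $\xi$ that make $M$ invertible. Write $\xi=z/(1+z)$ entrywise, with $z$ positive. Up to a common nonzero factor, $w(a)$ equals $D_a(z)$, where

$$
D_a=z^{\phi(a)}-z^{\phi(a+1)}\quad(a<k-1),\qquad D_{k-1}=z^{\phi(k-1)}.
$$

Choose a square whose four values have the largest sum, and write its equation as $\phi(a)+\phi(a')=\phi(b)+\phi(b')$. We show that $D_aD_{a'}\ne D_bD_{b'}$ as polynomials.

At $z=(1,\dots,1)$, the polynomial $D_{k-1}$ is nonzero and every other $D_l$ vanishes to order exactly one. So if one of the four values is $k-1$, the two products vanish to different orders.

Otherwise put $\delta_l=\phi(l+1)-\phi(l)\ne0$. Equality of the products would give

$$
(1-z^{\delta_a})(1-z^{\delta_{a'}})=(1-z^{\delta_b})(1-z^{\delta_{b'}}).
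$$

Call this nonzero Laurent polynomial $L$. Computing $L(z)/L(1/z)$ from each side gives $\delta_a+\delta_{a'}=\delta_b+\delta_{b'}$. Then $a+1,a'+1,b+1,b'+1$ also form a square, contrary to maximality. Hence some positive rational $z$, depending only on $\phi$, makes $M$ invertible.

It remains to turn $H$ into a CDF. Let $U(a)=\prod_i(a_i+1)$, whose mixed backward differences on $K^n$ all equal one. Let $\varepsilon=1/\sum_aH(a)$. Each mixed difference of $\varepsilon H$ is a signed sum of its values at distinct points, so has absolute value at most one. Therefore $F=(U+\varepsilon H)/Z$ is a CDF, where $Z$ is the value of the numerator at $(k-1,\dots,k-1)$.

A standard circuit for $F^\phi$ is a weighted sum of those for $U^\phi$ and $H^\phi$. Since $\langle U,w^{\otimes n}\rangle=\big(\sum_{a\in K}(a+1)w(a)\big)^n$ is known, $f^\phi(\xi,\dots,\xi)$ determines $\langle H,w^{\otimes n}\rangle$.

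**Part 3.** A DNNF is a decomposable AND/OR circuit over literals and constants. We use two published facts. First, fixing variables or existentially quantifying them does not increase DNNF size (Darwiche, 2001). Second, there is an infinite family of connected, bounded-degree graphs $(V,E)$ for which every DNNF recognizing the vertex covers has size $2^{\Omega(|V|)}$ (Bova et al., 2014, Theorem 4).

Label a square so that $\rho_{11}$ is its largest value, and put $\tau=\rho_{11}-1$. Choose a subcube of $\{0,1\}^m$ that is minimal among those containing at least two codewords. Let $j^*$ be a coordinate on which two of them differ. By minimality, each half of the subcube along $j^*$ contains only one codeword. So the subcube contains exactly two, say $\phi(\sigma_0)$ and $\phi(\sigma_1)$ with $\sigma_0<\sigma_1$.

For a graph in the family, take a variable $S_v$ for each vertex and a variable $X_{e,v}$ for each incidence $v\in e$. There are $n=\Theta(|V|)$ variables. Independently and uniformly, each vertex chooses $S_v\in\{\sigma_0,\sigma_1\}$ and each edge chooses one of its endpoints. Set $X_{e,v}=\rho_{\alpha\beta}$, where $\alpha=1$ exactly when $e$ chose $v$, and $\beta=1$ exactly when $S_v=\sigma_0$. By (4),

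$$
f^\phi=\prod_{e=\{v,v'\}}\frac{A_1(x_{e,v})A_0(x_{e,v'})+A_0(x_{e,v})A_1(x_{e,v'})}2\ \prod_v\frac{\chi_{\sigma_1}(x_v)\prod_{e\ni v}B_0(x_{e,v})+\chi_{\sigma_0}(x_v)\prod_{e\ni v}B_1(x_{e,v})}2.
$$

This is a standard circuit of size $O(n)$.

Evaluate $F$ with threshold $\tau$ for every $X_{e,v}$ and threshold $t_v\in\{\sigma_0,\sigma_1\}$ for $S_v$. All $X_{e,v}$ are at most $\tau$ exactly when each chosen endpoint has $S_v=\sigma_1$. So this value of $F$ is positive exactly when $\{v:t_v=\sigma_1\}$ is a vertex cover.

Given a standard circuit for $F^\phi$, drop edges of weight zero and read sums as OR and products as AND. This gives a DNNF for its support. Fix the bits of each $X_{e,v}$ to $\phi(\tau)$. For each $S_v$, fix the coordinates that define the subcube, and existentially quantify the remaining ones except $j^*$. Since $F^\phi$ vanishes off the codewords, the result recognizes the vertex covers, up to negating its inputs. Its size is therefore $2^{\Omega(n)}$. ∎

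### Proof of Proposition 1

Number the bits from least to most significant. On one variable, cumulative summation and its inverse have the kernels

$$
[a\le x]=\prod_l[a_l=x_l]+\sum_{j=1}^m[a_j=0,x_j=1]\prod_{l>j}[a_l=x_l],
$$

$$
[a=x]-[a+1=x]=\prod_l[a_l=x_l]-\sum_{j=1}^m[a_j=0,x_j=1]\prod_{l>j}[a_l=x_l]\prod_{l<j}[a_l=1,x_l=0].
$$

Either operator therefore has the form $\sum_{j=0}^m\bigotimes_lL_{j,l}$, where each $L_{j,l}$ acts on functions of one bit.

For a node $v$, let $J$ assign an index in $\{0,\dots,m\}$ to each variable that $v$ splits. We build a node $v_J$ that computes the function at $v$ with the following operators applied. Each variable wholly in the scope receives the full operator. Each bit $l$ in the scope that belongs to a split variable $X_i$ receives $L_{J(i),l}$.

A literal becomes a linear combination of two literals. A sum uses the same $J$ at all its children, by smoothness. For a product with children $v'$ and $v''$, sum over all indices for the variables that the children split and $v$ does not. Each term is the product of the corresponding copies of $v'$ and $v''$, which is correct by decomposability.

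A variable split by one of $v,v',v''$ is split by at least two of them. At most $3\omega/2$ indices therefore occur at each product, which gives the size bound. The root splits no variable, so its single copy computes the required polynomial. Every new internal node has the scope of an old node, so the structural properties are preserved. ∎

### Proof of Theorem 4

Let $P$ be the polynomial of the circuit, and let $\ell_i$ be the tuple of input functions of $X_i$. Let $V_i$ be the finite-dimensional space spanned by $1$ and $\ell_i$. The circuit computes the element $\Phi=\hat P(1,\ell)$ of $V_1\otimes\dots\otimes V_n$. For any linear maps $L_i$ from $V_i$ to univariate functions, linearity of $\hat P$ in each block gives

$$
(L_1\otimes\dots\otimes L_n)\Phi=\hat P\big((L_i1)_i,\ (L_i\ell_i)_i\big). \tag{5}
$$

There are at most $s+1$ input functions. By Lemma 1, the right side of (5) has a block-affine circuit of size $O(ns+n^2)$. It remains to choose the maps $L_i$. The difficulty is that individual input functions, and the constant $1$, need not admit the required integral or derivative.

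We use the following observation. Let $U_i\subseteq V_i$ be subspaces. Suppose that for each $i$, fixing all other variables in $\Phi$ gives a function in $U_i$. Then $\Phi\in U_1\otimes\dots\otimes U_n$. To see this, extend a basis of each $U_i$ to a basis of $V_i$ and expand $\Phi$ in the product basis. The function of the other variables that multiplies a basis element outside $U_i$ must vanish. Products of linearly independent functions of separate variables are linearly independent, so all coefficients involving that element are zero. By Fubini's theorem, the same argument applies to functions modulo null sets when the hypothesis holds for almost every choice of the other variables.

Suppose first that $\Phi$ is a density. Work modulo null sets, and let $U_i$ consist of the $\mu_i$-integrable elements of $V_i$. Almost every section of $\Phi$ is integrable, so $\Phi\in\bigotimes_iU_i$. Choose linear projections $\pi_i:V_i\to U_i$ and set

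$$
(L_i\psi)(x)=\int_{(-\infty,x]}\pi_i\psi\,d\mu_i.
$$

The projections together fix $\Phi$, so Fubini's theorem shows that (5) equals $F$.

Now suppose that $\Phi=F$. Let $U_i$ consist of the elements of $V_i$ of the form $x\mapsto\int_{(-\infty,x]}\psi\,d\mu_i$ with $\psi\in L^1(\mu_i)$. The integrand $\psi$ is unique almost everywhere and depends linearly on the element. A section of $F$ in the $i$th variable is the distribution function of the finite measure

$$
B\mapsto\mathbb P[X_i\in B,\ X_j\le x_j\text{ for all }j\ne i].
$$

This measure is dominated by the law of $X_i$, so it has a density with respect to $\mu_i$ by the Radon–Nikodym theorem. Hence $F\in\bigotimes_iU_i$.

Let $L_i$ project onto $U_i$ and then return the integrand, with Borel representatives fixed on a basis of $U_i$. The function (5) is a finite sum of products of integrable functions. Its integral over $\prod_i(-\infty,x_i]$ is $F(x)$ for every $x$. Finite signed measures that agree on all such sets are equal, so (5) is a density of the distribution with respect to $\mu$. ∎
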